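\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,booktabs}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\AoII}{\mathrm{AoII}}
\newcommand{\Exp}{\mathrm{Exp}}

\begin{document}

\title{The Price of Poisson Pulls for AoII in Sampling of Continuous Time Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Age of incorrect information (AoII) measures how long the estimate at a remote monitor has been wrong. In the pull-based model of Cosandal, Akar and Ulukus, the monitor of a continuous time Markov chain (CTMC) sends requests at Poisson times and holds the last value received. We ask how much is lost by this choice of clock. For every finite irreducible source, we prove that the mean AoII of constant-rate Poisson pulls is at most $6(1+\sigma/\mu)^6$ times that of any open-loop schedule with no larger sampling rate. Here $\sigma$ is the largest exit rate of the source and $\mu$ is the rate of the preemptive exponential channel. Some dependence on $\sigma/\mu$ is unavoidable. Our other results concern an instantaneous channel, where the constant $6$ is sharp. For reversible sources, periodic pulling is the best open-loop schedule, and the worst-case loss of a renewal schedule is exactly the normalized third moment of its inter-pull time. For general sources, the loss is at most twice this moment. Against monitors that adapt to the received values, the factor $6$ holds conditionally on the estimate, but not overall: estimate-dependent Poisson pulls can lose an unbounded factor, even with any fixed multiple of the sampling budget.
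\end{abstract}

\section{Introduction}

A monitor that tracks a random source over a network can sample it only so often, and freshness metrics describe what it gets for its budget. Age of information (AoI) \cite{yates} charges the monitor for the age of its latest sample. Age of incorrect information (AoII) \cite{maatouk} charges it for the time since its estimate was last correct. Hence AoII also drops to zero, at no sampling cost, whenever the source returns to the value held by the monitor.

In \cite{cau}, the mean AoII and the sampling rate are computed for a continuous time Markov chain (CTMC) source and a preemptive exponential channel. The pull requests there form a Poisson process whose rate may depend on the estimate. The push thresholds are Erlang distributed, and numerical examples show a gain from reducing their variance. Optimum push policies are subsequently found in \cite{multi}. For discrete time sources and zero-delay reliable links, \cite{cua26} and \cite{zanni} compute optimum observation-dependent waiting times between pulls. For binary freshness, Poisson queries are analyzed in \cite{akar}, and waiting-based queries in \cite{perceived}. These works evaluate or optimize policies for a given source. To our knowledge, no bound is known on the AoII that the Poisson clock of \cite{cau} gives away, uniformly over sources.

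The closest comparisons come from database synchronization. In \cite{cho}, an item changes at Poisson times and never returns to an old value. The ages obtained there for purely random and for fixed-order refreshing have a ratio that tends to $6$ at high refresh rates. In \cite{li}, general update and refresh processes are allowed, and constant refresh intervals are shown to be optimum. Without returns, the penalty can only grow between samples, so the cost of an inter-sample interval is convex in its length. Returns destroy this convexity. In fact, Poisson pulls can beat periodic pulls in AoII, as Section~\ref{sec:num} shows.

Our method places the cost of an interval between an explicit convex function and twice that function. The function is built from the truncated moments of the phase-type return times of the source, and it can be compared sharply with the AoII of Poisson pulls. We call a schedule open-loop if it is independent of the source and the channel. As in \cite{cau}, the estimate is always the last value received.

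Our contributions are as follows: i) In the model of \cite{cau}, constant-rate Poisson pulls are within a factor $6(1+\sigma/\mu)^6$ of every open-loop schedule with no larger sampling rate, where $\sigma/\mu$ compares the speed of the source with that of the channel. No bound independent of $\sigma/\mu$ exists. ii) For an instantaneous channel, the constant $6$ is sharp. More generally, the worst-case loss of a renewal schedule against open-loop schedules is its normalized third moment for reversible sources, and at most twice that for all sources. iii) For an instantaneous channel, a monitor with feedback can gain more than a factor $6$ only by changing how much time it holds each estimate. This gain can be unbounded, even against the best estimate-dependent Poisson rates.

\section{Preliminaries}\label{sec:prel}

Let $X(t)$ be an irreducible CTMC on $N\geq 2$ states, with generator $\bm Q=\{q_{ij}\}$, exit rates $\sigma_j=-q_{jj}$ and stationary distribution $\pi$. In this section we fix a state $j$ and let $X(0)=j$. Let $L$ be the duration of an excursion, that is, the time from a departure from $j$ to the next return. Define the nonincreasing function $h(y)=\sigma_j\Prob(L>y)$, the measure $M(dy)=\delta_0(dy)+h(y)dy$, and
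\begin{align}
m(t)&=\int_{[0,t]}M(dy), & n(t)&=\int_0^t y\,h(y)dy,\\
\hat m(\lambda)&=\int e^{-\lambda y}M(dy), & \hat n(\lambda)&=\int ye^{-\lambda y}M(dy).
\end{align}

Let $u(t)=\Prob(X(t)=j)$, and let $Y(t)$ be the time since $X$ was last in $j$. Put $a(t)=\E[Y(t)]$ and $C(t)=\int_0^t a(s)ds$. Thus $C(t)$ is the expected area under the AoII curve when a correct estimate $j$ is held for $t$ time units. Decomposing at the last exit from $j$ gives
\begin{align}
\Prob(Y(t)\in dy)=u(t-y)M(dy),\quad 0\le y\le t. \label{eq:last}
\end{align}
In convolution notation, $u*M=1$ and $a=u*(yh)$. Therefore
\begin{align}
(u*m)(t)=t,\qquad C=u*n,\qquad a*M=n. \label{eq:conv}
\end{align}
The Laplace transform of $u$ is $\hat u(\lambda)=1/(\lambda\hat m(\lambda))$, so for $Z\sim\Exp(\lambda)$,
\begin{align}
A(\lambda):=\frac{\E[C(Z)]}{\E[Z]}=\E[a(Z)]=\frac{\hat n(\lambda)}{\hat m(\lambda)}. \label{eq:A}
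\end{align}
Since $a(t)\le t$, we have $A(\lambda)\le1/\lambda$. The derivative of $A$ is minus the variance of the distribution proportional to $e^{-\lambda y}M(dy)$. Also, $\lambda^2\hat n(\lambda)=\int_0^\infty ve^{-v}h(v/\lambda)dv$ is nondecreasing and $\hat m$ is nonincreasing. Hence
\begin{align}
A(\lambda)\ \text{is nonincreasing},\ \ \lambda^2A(\lambda)\ \text{is nondecreasing}. \label{eq:mono}
\end{align}

The function $C$ need not be convex. We will replace it by
\begin{align}
K(t)=\int_0^t\kappa(s)ds,\qquad \kappa(t)=\frac{n(t)}{m(t)}.
\end{align}
As $\kappa(t)$ is the mean of $M$ restricted to $[0,t]$ and normalized, $\kappa$ is nondecreasing and $K$ is convex. Since $n(t)/t^2=\int_0^1vh(vt)dv$, the function $\kappa(t)/t^2$ is nonincreasing. Finally, $C(t)\le\sigma_jt^3/6$, and both $C(t)$ and $K(t)$ are asymptotic to $\sigma_jt^3/6$ as $t\to0$.

The next lemma is in the spirit of Erickson's truncated-mean bounds on the renewal function \cite{erickson}. Its upper bound comes from a version of Lorden's inequality \cite{lorden} for the age.

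\begin{lemma}\label{lem:sand}
For all $t\ge0$, $K(t)\le C(t)\le 2K(t)$.
\end{lemma}
\begin{IEEEproof}
For $0\le v\le t$, the first identity in \eqref{eq:conv} gives
\begin{align}
\int_0^vu(s)m(t-s)ds\ge\int_0^vu(s)m(v-s)ds=v.
\end{align}
The function $s\mapsto\kappa(t-s)$ is nonnegative and nonincreasing on $[0,t]$, so it is a nonnegative mixture of indicators of intervals $[0,v]$. Consequently,
\begin{align}
C(t)&=\int_0^tu(s)m(t-s)\kappa(t-s)ds\nonumber\\
&\ge\int_0^t\kappa(t-s)ds=K(t).
\end{align}
Next, $Y$ grows at most at unit speed, so $a(t)\le a(t-y)+y$. Integrating against $M(dy)$ over $[0,t]$ and using $a*M=n$, we get $a(t)m(t)\le2n(t)$. Thus $a\le2\kappa$ and $C\le 2K$.
\end{IEEEproof}

\begin{lemma}\label{lem:six}
For all $\lambda>0$, $A(\lambda)\le6\lambda K(1/\lambda)$.
\end{lemma}
\begin{IEEEproof}
Rescale time so that $\lambda=1$. Let
\begin{align}
c=\int_0^1y(1-y)h(y)dy,\qquad d=m(1)-\hat m(1).
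\end{align}
Since $c=\int_0^1n(s)ds$, we have $K(1)\ge c/m(1)$. We claim that
\begin{align}
d\ge0,\qquad \hat n(1)+d\le6c. \label{eq:claim}
\end{align}
The atom of $M$ cancels in $d$, so all terms in \eqref{eq:claim} are linear in $h$. As $h$ is a nonnegative mixture of indicators of intervals $[0,r)$, it suffices to check these. For such an indicator,
\begin{align}
d&=\min(r,1)-1+e^{-r}\ge0,\\
\hat n(1)+d&=\min(r,1)-re^{-r}.
\end{align}
If $r\le1$, the last expression is at most $r^2\le3r^2-2r^3=6c$. If $r>1$, it is at most $1=6c$. This proves \eqref{eq:claim}. Using $A(1)\le1$,
\begin{align}
A(1)m(1)=\hat n(1)+A(1)d\le\hat n(1)+d\le6c,
\end{align}
and hence $A(1)\le6K(1)$.
\end{IEEEproof}

The first assertion below is the CTMC form of Brown's monotonicity theorem for renewal processes with decreasing failure rate \cite{brown}. We give a spectral proof.

\begin{lemma}\label{lem:rev}
If $X$ is reversible, then $a(t)$ is nondecreasing and $a(t)/t^2$ is nonincreasing.
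\end{lemma}
\begin{IEEEproof}
Let $\alpha_1\le\dots\le\alpha_{N-1}$ be the nonzero eigenvalues of $-\bm Q$. Let $\beta_1\le\dots\le\beta_{N-1}$ be the eigenvalues of $-\bm Q$ with row and column $j$ deleted. A diagonal similarity makes $\bm Q$ symmetric, so Cauchy interlacing gives $\beta_i\le\alpha_i$. By Cramer's rule, $\lambda\hat u(\lambda)=\prod_i(\lambda+\beta_i)/(\lambda+\alpha_i)$. By \eqref{eq:A}, $A$ is the logarithmic derivative of this product, and it is also the Laplace transform of $a'$. Therefore
\begin{align}
a'(t)=\sum_{i=1}^{N-1}\left(e^{-\beta_it}-e^{-\alpha_it}\right)\ge0. \label{eq:spec}
\end{align}
The spectral theorem also shows that $u$ is nonincreasing. Hence so is $a(t)/t^2=\int_0^1vh(vt)u((1-v)t)dv$.
\end{IEEEproof}

From now on, these quantities carry the subscript $j$, and a bar denotes their $\pi$-average, as in $\bar K=\sum_j\pi_jK_j$. We will use the following form of Jensen's inequality. Let $F$ be $K_j$ or $\bar K$, and let $\{Z_k\}$ be a random collection of nonnegative numbers. If its expected size is at most $b>0$ and its expected sum is at least $s>0$, then
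\begin{align}
\E\Big[\sum_kF(Z_k)\Big]\ge bF(s/b). \label{eq:jensen}
\end{align}
Indeed, $F$ lies above its tangent at $s/b$, which has nonnegative slope and nonpositive intercept.

\section{System Model}

We use the pull-based model of \cite{cau}. A pull that finds the channel idle makes the sensor take a sample and start a transmission of duration $\Exp(\mu)$. Other pulls are ignored. A transition of the source aborts the transmission and leaves the channel idle. The estimate $\hat X(t)$ is the last value delivered, and
\begin{align}
\AoII(t)=t-\sup\{s\le t: X(s)=\hat X(s)\}.
\end{align}
We include the instantaneous channel $\mu=\infty$, on which every pull is a sample that is delivered at once. We write
\begin{align}
\sigma=\max_j\sigma_j,\qquad \varepsilon=\sigma/\mu.
\end{align}
Initially $X(0)\sim\pi$, $\hat X(0)=X(0)$, and the channel is idle. Let $S(T)$ be the number of samples in $[0,T]$. The mean AoII and the sampling rate are
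\begin{align}
\AoII&=\liminf_{T\to\infty}\frac1T\int_0^T\E[\AoII(t)]dt,\\
R&=\limsup_{T\to\infty}\frac{\E[S(T)]}{T}.
\end{align}
Both limits exist for the specific policies that we evaluate.

An \emph{open-loop} policy pulls at the points of any locally finite point process that is independent of the source and the channel. It may be designed with full knowledge of $\bm Q$ and $\mu$. Let $\AoII^*(r)$ be the infimum of $\AoII$ over open-loop policies with $R\le r$.

A \emph{Poisson} policy pulls at rate $\lambda_j>0$ while $\hat X(t)=j$. When all $\lambda_j$ equal $\lambda$, the policy is open-loop, and we denote its performance by $\AoII_P(\lambda)$ and $R_P(\lambda)$.

For $\mu=\infty$, we also consider \emph{feedback} policies. After each sample, such a policy chooses the time to the next pull using all past samples, their times, and private randomness. Poisson policies are of this type. If a Poisson policy holds the estimate $j$ for a fraction $\phi_j$ of the time, then \eqref{eq:A} and the Markov renewal reward theorem give, for $\mu=\infty$,
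\begin{align}
\AoII=\sum_j\phi_jA_j(\lambda_j),\qquad R=\sum_j\phi_j\lambda_j. \label{eq:poisson}
\end{align}
In particular, $\AoII_P(\lambda)=\bar A(\lambda)$ and $R_P(\lambda)=\lambda$ when $\mu=\infty$.

\section{Analytical Method}

\subsection{Poisson Pulls Against Open-Loop Schedules}

We compare both the Poisson policy and its competitor with systems that have an instantaneous channel. Let
\begin{align}
\theta(s)=\frac{\lambda\mu}{\lambda+\mu+s},\qquad\theta_j=\theta(\sigma_j),\qquad\theta_*=\theta(\sigma),
\end{align}
with $\theta(s)=\lambda$ when $\mu=\infty$.

\begin{lemma}\label{lem:upper}
$R_P(\lambda)\le(1+\varepsilon)\theta_*$ and $\AoII_P(\lambda)\le(1+\varepsilon)\bar A(\theta_*)$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:poisson}, we may assume $\mu<\infty$. The steady-state probability $b_j$ that $X=j$ and the channel is busy satisfies $\lambda(\pi_j-b_j)=(\mu+\sigma_j)b_j$. Hence
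\begin{align}
R_P(\lambda)=\sum_j\pi_j\frac{\lambda(\mu+\sigma_j)}{\lambda+\mu+\sigma_j}\le(1+\varepsilon)\theta_*.
\end{align}

Every sojourn of the source starts with an idle channel. Its first delivery occurs after a time $D$, provided that the sojourn lasts that long. Here $D$ is the sum of independent $\Exp(\lambda)$ and $\Exp(\mu)$ variables, drawn afresh for each sojourn. We have
\begin{align}
\psi(s):=\int_0^\infty e^{-sy}\Prob(D>y)dy=\frac1{s+\theta(s)}.
\end{align}
So a sojourn in $j$ contains a delivery with probability $1-\sigma_j\psi(\sigma_j)=\theta_j/(\theta_j+\sigma_j)$.

Let $p_j$ be the probability that an excursion from $j$ contains a delivery. Let $W_j$ be the time from its start to its first delivery or its end, whichever comes first. The long-run fraction $z_j$ of departures from $j$ at which $\hat X=j$ satisfies
\begin{align}
z_j=\frac{\theta_j}{\theta_j+\sigma_j}+\frac{\sigma_j}{\theta_j+\sigma_j}(1-p_j)z_j,
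\end{align}
so $z_j=(1+\sigma_jp_j/\theta_j)^{-1}$. Exactly these departures start out-of-sync intervals, and therefore
\begin{align}
\AoII_P(\lambda)=\sum_j\pi_j\,\frac{\sigma_j\E[W_j^2]/2}{1+\sigma_jp_j/\theta_j}. \label{eq:exact}
\end{align}

Fix $j$, and start an excursion at the beginning of a sojourn in $i\ne j$. Let $f_0(i)$ be the probability of no delivery, and let $f_1(i)$ and $f_2(i)$ be the means of $W_j$ and $W_j^2/2$. Set $f_0(j)=1$, $f_1(j)=f_2(j)=0$, and $Gf(i)=\sum_{l\ne i}q_{il}f(l)$. Conditioning on the first sojourn gives
\begin{align}
f_0(i)&=\psi(\sigma_i)Gf_0(i),\\
f_1(i)&=\psi(\sigma_i)(1+Gf_1(i)),\\
f_2(i)&=-\psi'(\sigma_i)(1+Gf_1(i))+\psi(\sigma_i)Gf_2(i).
\end{align}
These functions are the minimal nonnegative solution of this system, so they are nondecreasing in the nonnegative coefficients $\psi(\sigma_i)$ and $-\psi'(\sigma_i)$. Since $\theta(s)$ is decreasing,
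\begin{align}
\psi(\sigma_i)&\le\frac1{\sigma_i+\theta_*},\\
-\psi'(\sigma_i)&=\frac{1+\theta'(\sigma_i)}{(\sigma_i+\theta_i)^2}\le\frac1{(\sigma_i+\theta_*)^2}.
\end{align}
The right sides are the coefficients for $D\sim\Exp(\theta_*)$. In that case, the first delivery of the excursion comes from an $\Exp(\theta_*)$ clock that is independent of the source. It follows that
\begin{align}
\sigma_j\E[W_j^2]/2\le\hat n_j(\theta_*),\quad \sigma_jp_j\ge\theta_*(\hat m_j(\theta_*)-1).
\end{align}
As $\theta_*\le\theta_j$, the denominator in \eqref{eq:exact} is at least $(\theta_*/\theta_j)\hat m_j(\theta_*)$. The bound $\theta_j/\theta_*\le1+\varepsilon$ and \eqref{eq:A} finish the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:lower}
For every $r>0$,
\begin{align}
\AoII^*(r)\ge r\bar K\left(\frac1{(1+\varepsilon)r}\right).
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $\mu<\infty$. We realize the channel by an independent Poisson process of \emph{ticks} with rate $\mu$, each of which completes the transmission in progress, if any. Call a tick \emph{useful} if there has been a pull since the previous tick, or since time $0$ for the first tick. Useful ticks are independent of the source. The channel is idle after every tick. Hence deliveries occur only at useful ticks, and at most $S(T)$ useful ticks occur before $T$.

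Let $e_1<e_2<\cdots$ be the useful ticks before $T$, and let $d_k$ be the time to $e_k$ from the last pull before it. Put $e_0=d_0=0$ and $w_k=\exp(-\sigma d_k)$. The points $e_k$ cut $[0,T)$ into intervals. Let $Z_k$ be the length of the interval that starts at $e_k$.

Condition on all pulls and ticks. With probability at least $\pi_jw_k$, the source stays in $j$ throughout $[e_k-d_k,e_k]$. On this event the channel carries the value $j$ just after the pull at $e_k-d_k$, whether or not that pull is ignored, and $j$ is delivered at $e_k$. So the expected AoII area over the $k$th interval is at least
\begin{align}
w_k\bar C(Z_k)\ge w_k\bar K(Z_k)\ge\bar K(w_kZ_k), \label{eq:area}
\end{align}
by Lemma~\ref{lem:sand}, the convexity of $\bar K$, and $\bar K(0)=0$.

Let $w(t)$ be the weight $w_k$ of the interval that contains $t$, so that $\sum_kw_kZ_k=\int_0^Tw(t)dt$. Fix $t$, and condition on the pulls and on the time $v$ of the last tick before $t$. If there is no such tick, or no pull before $v$, then $w(t)=1$. Otherwise, let $p$ be the last pull before $v$. The last useful tick before $t$ is then the first tick after $p$. The ticks in $(0,v)$ are still Poisson with rate $\mu$, so its distance from $p$ is stochastically at most $\Exp(\mu)$. Hence $\E[w(t)]\ge\mu/(\mu+\sigma)$, and
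\begin{align}
\E\Big[\sum_kw_kZ_k\Big]\ge\frac T{1+\varepsilon}.
\end{align}

Suppose $R\le r<r'$. For large $T$, the expected number of intervals is at most $r'T$. Sum \eqref{eq:area}, apply \eqref{eq:jensen}, divide by $T$, and let $T\to\infty$ and then $r'\downarrow r$. For $\mu=\infty$, the same argument applies with $e_k$ the pull times and $w_k=1$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
For every finite irreducible source, every $\mu\in(0,\infty]$ and every $\lambda>0$,
\begin{align}
\AoII_P(\lambda)\le6\left(1+\frac\sigma\mu\right)^6\AoII^*(R_P(\lambda)).
\end{align}
For $\mu=\infty$ and every source, $\AoII_P(\lambda)/\AoII^*(\lambda)\to6$ as $\lambda\to\infty$, so the constant $6$ cannot be lowered.
\end{theorem}
\begin{IEEEproof}
Let $r=(1+\varepsilon)\theta_*$, which is at least $R_P(\lambda)$ by Lemma~\ref{lem:upper}. Lemma~\ref{lem:lower}, Lemma~\ref{lem:six} and \eqref{eq:mono} give
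\begin{align}
\AoII^*(R_P(\lambda))&\ge r\bar K\left(\frac1{(1+\varepsilon)r}\right)\nonumber\\
&\ge\frac{\bar A((1+\varepsilon)^2\theta_*)}{6(1+\varepsilon)}\ge\frac{\bar A(\theta_*)}{6(1+\varepsilon)^5}.
\end{align}
The inequality now follows from Lemma~\ref{lem:upper}.

For $\mu=\infty$, Lemma~\ref{lem:lower} and the periodic policy show that $\bar K(x)/x\le\AoII^*(1/x)\le\bar C(x)/x$. With $\bar\sigma=\sum_j\pi_j\sigma_j$, this gives
\begin{align}
\AoII^*(1/x)\sim\bar\sigma x^2/6\quad\text{as }x\to0. \label{eq:high}
\end{align}
On the other hand, $\lambda^2\hat n_j(\lambda)\to\sigma_j$ and $\hat m_j(\lambda)\to1$ as $\lambda\to\infty$, so $\bar A(\lambda)\sim\bar\sigma/\lambda^2$.
\end{IEEEproof}

The channel cannot be dropped from the bound. Preemption biases isolated pulls toward slow states, which may be poor estimates, and a burst of pulls limits this bias.

\begin{proposition}\label{prop:slow}
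For every $\varepsilon>0$ and $c<(1+\varepsilon)/2$, there are a reversible three-state source with $\sigma/\mu=\varepsilon$ and a rate $\lambda$ such that $\AoII_P(\lambda)>c\,\AoII^*(R_P(\lambda))$.
\end{proposition}
\begin{IEEEproof}
First fix any source, and let $H_j=\pi_j\sigma_j\E[L_j^2]/2$. In steady state, this is both the mean time since the last visit to $j$ and the mean time until the next one. An excursion from $j$ contains $\pi_i\sigma_i/(\pi_j\sigma_j)$ sojourns in $i$ on average. As $\lambda\to0$, dominated convergence therefore gives $\pi_j\sigma_jp_j\sim\sum_{i\ne j}\pi_i\theta_i$ and $\E[W_j^2]\to\E[L_j^2]$. By \eqref{eq:exact},
\begin{align}
\AoII_P(\lambda)\to\sum_j\nu_jH_j,\quad\nu_j=\frac{\pi_j/(\mu+\sigma_j)}{\sum_i\pi_i/(\mu+\sigma_i)}. \label{eq:nu}
\end{align}

Now send a fixed finite burst of equally spaced pulls every $P$ time units. Given $\xi>0$, make the burst so long and dense that, with probability at least $1-\xi$, it contains a tick and its last tick is a delivery. On this event, the estimate left by the burst is the state of the source at that tick or at the final pull. Both times are independent of the source, so this estimate equals $j$ with probability at most $2\pi_j+\xi$. While $j$ is held, the mean AoII converges to $H_j$. Letting $P\to\infty$, which sends $R$ to zero, and then $\xi\to0$, we obtain for every $r>0$
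\begin{align}
\AoII^*(r)\le2\sum_j\pi_jH_j. \label{eq:burst}
\end{align}

Take $\mu=1$, $q_{12}=\varepsilon$, $q_{21}=\varepsilon-\eta^2$, $q_{23}=\eta^2$, $q_{32}=\eta$ and $q_{13}=q_{31}=0$, and let $\eta\to0$. Then $\pi_3\sim\eta/2$ and $H_3\ge(1-\pi_3)/\eta^2$, so $\pi_3H_3\to\infty$. Meanwhile, $H_2=\pi_1/\varepsilon+\pi_3/\eta$ and $H_1\le H_2+(1+\eta)/q_{21}$ stay bounded. Since $\nu_3/\pi_3\to1+\varepsilon$, the ratio of the limit in \eqref{eq:nu} to the bound in \eqref{eq:burst} tends to $(1+\varepsilon)/2$.
\end{IEEEproof}

\subsection{Erlang and Other Renewal Pulls}

In the rest of the paper, $\mu=\infty$. The constant $6$ is the third moment of a unit exponential variable, and the same moment governs other clocks.

\begin{theorem}\label{thm:renewal}
Let $\mu=\infty$. Let the inter-pull times be independent copies of $Z>0$, with mean $x$ and $\omega=\E[Z^3]/x^3<\infty$, and denote the mean AoII by $\AoII_Z$.
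\begin{enumerate}
\item For every source, $\AoII_Z\le2\omega\,\AoII^*(1/x)$.
\item For reversible sources, periodic pulls attain $\AoII^*(1/x)$, and $\AoII_Z\le\omega\,\AoII^*(1/x)$.
\item For every source, $\AoII_{sZ}/\AoII^*(1/(sx))\to\omega$ as $s\to0$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Given the pull times, every sample has distribution $\pi$, so $\AoII_Z=\E[\bar C(Z)]/x$. Suppose that $f\ge0$, that $f(t)/t^2$ is nonincreasing, and that $F(t)=\int_0^tf(s)ds$. Comparing $f(t)$ with $f(x)t^2/x^2$ on either side of $x$ gives
\begin{align}
F(t)\le F(x)+\frac{xf(x)}3\left(\frac{t^3}{x^3}-1\right),\quad t\ge0.
\end{align}
The case $t=0$ shows that $xf(x)/3\le F(x)$. Since $\omega\ge1$,
\begin{align}
\E[F(Z)]\le\omega F(x). \label{eq:third}
\end{align}
Taking $F=\bar K$ and using Lemmas~\ref{lem:sand} and~\ref{lem:lower} proves part 1.

For a reversible source, $\bar C$ is convex by Lemma~\ref{lem:rev}. Thus \eqref{eq:jensen} and the proof of Lemma~\ref{lem:lower} hold with $\bar C$ in place of $\bar K$, and $\AoII^*(1/x)=\bar C(x)/x$. By Lemma~\ref{lem:rev} again, \eqref{eq:third} applies to $F=\bar C$. This proves part 2.

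Finally, $\bar C(t)\le\bar\sigma t^3/6$ and dominated convergence give $\AoII_{sZ}\sim\omega\bar\sigma(sx)^2/6$. Part 3 follows from \eqref{eq:high}.
\end{IEEEproof}

For Erlang-$k$ inter-pull times, $\omega=(k+1)(k+2)/k^2$. On each reversible source, the worst-case loss over sampling rates is therefore exactly $6$, $3$ and $20/9$ for $k=1,2,3$.

\subsection{Poisson Pulls Against Feedback Policies}

By \eqref{eq:poisson}, a Poisson policy has mean AoII $A_j(\lambda_j)$ while it holds the estimate $j$. At the same conditional pull rate, no feedback policy improves on this by more than a factor $6$.

\begin{theorem}\label{thm:cond}
Let $\mu=\infty$, and fix a feedback policy, a horizon $T$ and a state $j$. Within $[0,T)$, let $\tau_j>0$ be the expected time with $\hat X=j$, and let $V_j$ be the expected AoII area during that time. Let $s_j<\infty$ be the expected number of samples with value $j$, counting $\hat X(0)$ as a sample. Then
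\begin{align}
A_j(s_j/\tau_j)\le6\,V_j/\tau_j.
\end{align}
If $h_j$ is the same for all $j$, then $\AoII_P(\lambda)\le6\,\AoII$ for every feedback policy with $R\le\lambda$.
\end{theorem}
\begin{IEEEproof}
The waiting time $Z_k$ after a sample, truncated at $T$, is known to the monitor when that sample is taken. If the sample has value $j$, the strong Markov property shows that the conditional expected area during the wait is $C_j(Z_k)\ge K_j(Z_k)$. By \eqref{eq:jensen}, $V_j\ge s_jK_j(\tau_j/s_j)$, and Lemma~\ref{lem:six} gives the first claim. If all $h_j$ agree, then all $K_j$ equal $\bar K$. Applying \eqref{eq:jensen} to all waits together gives $\AoII\ge\lambda\bar K(1/\lambda)\ge\bar A(\lambda)/6$.
\end{IEEEproof}

The last case includes the homogeneous source $\bm Q_1$ of \cite{cau}. For other sources, a monitor can time its pulls so as to catch a state that is rarely occupied but often revisited. We now show that exponential waits cannot imitate this.

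\begin{theorem}\label{thm:steer}
Let $\mu=\infty$. For every $\Lambda\ge1$ and $\eta\in(0,1/8]$, there is a finite irreducible source for which
\begin{enumerate}
\item some policy with deterministic estimate-dependent waiting times has $R\le3$ and $\AoII\le3\eta$;
\item every Poisson policy with $R\le\Lambda$, whatever its rates $\lambda_j$, has $\AoII\ge1/(16\Lambda)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
A \emph{block} consists of a hub and $\ell$ layers of $J$ states each. The source moves from the hub through layers $1,\dots,\ell$ and back to the hub, entering each layer at a uniformly chosen state. The mean holding time is $\delta$ at the hub and $\eta/\ell$ elsewhere. Take $J$ disjoint blocks, and let $\pi$ be the uniform mixture of their stationary distributions. In addition, the state is redrawn from $\pi$ at \emph{resets}, which form a Poisson process with rate $\eta$. The resulting chain is irreducible with stationary distribution $\pi$. Choose
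\begin{align}
k=\left\lceil\frac{16\Lambda}\eta\right\rceil,\quad\delta=\frac\eta{4(1+4k)^k},\quad\ell\ge4\Lambda+\frac{4000\eta^2}{\delta^2},
\end{align}
and then take $J$ large, as specified below.

\emph{Part 1.} After sampling a hub, wait one time unit. After sampling layer $i$, wait $(\ell-i+1)\eta/\ell+\delta/20\le2\eta$. Without resets, the travel time to the hub has variance at most $\eta^2/\ell$. By Chebyshev's inequality, it is within $\delta/20$ of its mean with probability at least $0.9$. So a non-hub sample is followed by a hub sample with probability at least $0.9e^{-0.1}e^{-2\eta^2}>1/2$.

A cycle from one hub sample to the next thus lasts at least one time unit and contains at most two non-hub samples on average. Hence $R\le3$, and the non-hub waits contribute an expected area of at most $4\eta^2\le\eta/2$ per cycle. The wait after the hub sample contains a reset with probability at most $\eta$, and then its area is at most $1/2$. Given no reset, the source evolves within one block. The bound $a\le2\kappa$ from the proof of Lemma~\ref{lem:sand}, applied to that block, shows that the mean AoII is then at most $\E[L^2]/\E[L]=\eta(1+1/\ell)\le2\eta$. Adding the three contributions gives $\AoII\le3\eta$.

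\emph{Part 2.} We use \eqref{eq:poisson}. Let $\Phi$ be the sum of $\phi_j$ over the hubs with $\lambda_j>\eta$. We first show that $\Phi\le1/4$.

Hopf's maximal ergodic inequality \cite{krengel} states that if a stochastic matrix $\bm P$ preserves $\pi$, then for $f\ge0$ and $p>0$,
\begin{align}
\pi\Big\{i:\sup_{r\ge1}\frac1r\sum_{s=0}^{r-1}\bm P^sf(i)>p\Big\}\le\frac1p\sum_i\pi_if(i). \label{eq:hopf}
\end{align}
Take $\bm P=\bm I+\bm Q/\sigma$. The transition matrix over an $\Exp(\lambda)$ wait is $\sum_{s\ge0}(1-z)z^s\bm P^s$, with $z=\sigma/(\sigma+\lambda)$. Its weights decrease, so it is a convex combination of the averages in \eqref{eq:hopf}.

Let $\mathcal H_0$ be the set of hubs, so that $\pi(\mathcal H_0)\le\delta/\eta$. Form $\mathcal H_{i+1}$ by adding to $\mathcal H_i$ every state from which some exponential wait ends in $\mathcal H_i$ with probability above $1/(4k)$. By \eqref{eq:hopf}, $\pi(\mathcal H_{i+1})\le(1+4k)\pi(\mathcal H_i)$, and so $\pi(\mathcal H_k)\le1/4$.

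Given the past and that a wait contains a reset, the sample that ends the wait has distribution $\pi$. It lies outside $\mathcal H_k$ with probability at least $3/4$. A sample outside $\mathcal H_{i+1}$ is followed by one in $\mathcal H_i$ with probability at most $1/(4k)$. Therefore, with probability at least $1/2$, such a wait is followed by a run of $k$ non-hub samples.

For a hub $j$ with $\lambda_j>\eta$, waits that start at $j$ and contain a reset occur at rate $\phi_j\lambda_j\eta/(\lambda_j+\eta)\ge\phi_j\eta/2$. Runs that directly follow different hub samples are disjoint. Hence $\Lambda\ge R\ge k\eta\Phi/4\ge4\Lambda\Phi$, which proves $\Phi\le1/4$.

Since $R\le\Lambda$, the states with $\lambda_j>4\Lambda$ also have total weight $\sum\phi_j\le1/4$. So at least half of the time, the estimate is a hub with $\lambda_j\le\eta$ or a non-hub state with $\lambda_j\le4\Lambda$.

Now let $J\to\infty$. Starting from a hub $j$, the probability of being in the same block at some time between the first reset and a fixed horizon tends to zero. By \eqref{eq:A} and Fatou's lemma, $\liminf A_j(\eta)\ge1/(2\eta)$. A non-hub state $j$ is left at rate at least $\ell/\eta\ge32\Lambda$, and the probability of returning to it by a fixed horizon tends to zero. Hence $\liminf A_j(4\Lambda)\ge(8/9)/(4\Lambda)$. Up to symmetry there are only $\ell+1$ kinds of states, so for large $J$ all of these values exceed $1/(8\Lambda)$. This choice of $J$ does not depend on the policy. As each $A_j$ is nonincreasing, \eqref{eq:poisson} gives $\AoII\ge1/(16\Lambda)$.
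\end{IEEEproof}

\section{Numerical Results}\label{sec:num}

We evaluate the formulas for two examples with $\mu=\infty$. The first is the source $\bm Q_3$ of \cite{cau}, with $q_{12}=0.5$ and $q_{21}=0.75$. By \eqref{eq:spec},
\begin{align}
\bar a'(t)=0.6e^{-0.75t}+0.4e^{-0.5t}-e^{-1.25t}.
\end{align}
This source is reversible, so periodic pulling is the best open-loop policy. Table~\ref{tab:num} shows that the Poisson clock costs little at a low budget, and that its loss approaches $6$ as the budget grows.

\begin{table}[t]
\caption{Mean AoII for the two-state source with $\mu=\infty$.}
\label{tab:num}
\centering
\begin{tabular}{cccc}
\toprule
$R$ & Poisson, $\bar A(R)$ & Periodic, $R\bar C(1/R)$ & Ratio\\
\midrule
$0.1$ & $0.632$ & $0.598$ & $1.06$\\
$1$ & $0.165$ & $0.0643$ & $2.57$\\
$10$ & $0.00502$ & $0.000954$ & $5.26$\\
\bottomrule
\end{tabular}
\end{table}

The second example is a directed cycle with $N$ states and exit rates $N$. As $N\to\infty$, the return time concentrates at $1$, and $\bar a(t)\to t-\lfloor t\rfloor$ at noninteger $t$. At $R=1$, the limiting mean AoII is $1/2$ for periodic pulls and $1-1/(e-1)\approx0.418$ for Poisson pulls. Alternating waits of $1/2$ and $3/2$ gives $3/8$. Thus a clock with less variance can be worse, and part 2 of Theorem~\ref{thm:renewal} fails without reversibility. Together with part 1, this places the worst-case loss of periodic pulls against open-loop schedules between $4/3$ and $2$.

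\section{Conclusions and Future Work}

We bounded the AoII lost by pulling a CTMC at Poisson times, when the monitor holds the last value received. Against open-loop schedules, the worst-case factor is exactly $6$ on an instantaneous channel, and at most $6(1+\sigma/\mu)^6$ on the preemptive exponential channel, for any number of states. Against feedback policies on an instantaneous channel, the factor $6$ holds for each value of the estimate, while the overall loss can be unbounded.

Three questions remain open. The worst-case loss on a slow channel grows at least linearly in $\sigma/\mu$, and we do not claim that our exponent $6$ is optimum. The exact constant for periodic pulls of nonreversible sources is unknown. Finally, the sources in Theorem~\ref{thm:steer} are not reversible, and we do not know whether reversible sources allow such a separation.

\end{document}
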